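# Trading Off Running Time for Privacy in Proportional Committee Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how proportional a differentially private committee rule can be when it must also be efficient. Li, Guo, Xia, Cao and Wang measure the level of an axiom by the least ratio between the winning probabilities of a committee that satisfies it and one that violates it. They reach level $e^{\epsilon/2}$ under pure $\epsilon$-differential privacy (DP) in exponential time, and ask for polynomial-time mechanisms. We answer this question for proportional and extended justified representation. Unless the polynomial hierarchy collapses, no $\epsilon$-DP rule with worst-case polynomial running time reaches even level $1+1/\mathrm{poly}$, for any $\epsilon$. For expected running time, the answer depends on the number $n$ of voters. With $k$ seats, $m$ alternatives, fixed $\epsilon\le1$ and $k\ge\ln(1/\epsilon)$, we reach level $e^{\epsilon/2}$ in expected polynomial time once $n\ge600k^3\ln(2em/k)/\epsilon$. Under the randomized Exponential Time Hypothesis, the constant 600 cannot be made arbitrarily small: for a small constant $c>0$, with $m\le k/c$ and $n$ about $ck^3/\epsilon$, the best efficiently achievable level is $1+e^{-\Theta(k)}$.

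## 1 Introduction

An approval-based committee rule (ABC rule) receives the approval ballots of $n$ voters and elects $k$ out of $m$ alternatives. A central demand on such rules is that large groups with common interests receive their share of the seats. Two standard formalizations are proportional justified representation (PJR) [Sánchez-Fernández et al. 2017] and extended justified representation (EJR) [Aziz et al. 2017]. Both can be satisfied in polynomial time [Aziz et al. 2018].

Publishing the winners can reveal information about individual ballots, and differential privacy limits this leakage. Li et al. [2024] showed that a private rule cannot always be proportional. They therefore require every proportional committee to be at least $\kappa$ times as likely as every non-proportional one, and they achieve $\kappa=e^{\epsilon/2}$. Their mechanisms for proportionality and for the Condorcet criterion take exponential time, and they leave efficient mechanisms as an open problem.

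Testing PJR or EJR is coNP-complete, but this does not settle the matter. A rule is never asked to test a given committee, and the probabilities that it must order correctly can be exponentially small. This leads to the following question.

> *Which levels of proportionality can a private ABC rule achieve in polynomial time?*

### 1.1 Our contributions

We consider two notions of efficiency. As in Li et al. [2024], an upper bound is an impossibility result for the level, and a lower bound is a mechanism.

Firstly, we study worst-case polynomial time. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no private rule achieves level $1+1/\mathrm{poly}(n,m)$ for PJR or EJR (Theorem 1). This holds for every privacy budget, even if $n$ is at least an arbitrary fixed power of $m$. The hardness is caused by privacy, since a deterministic EJR rule achieves every level. For justified representation and the Condorcet criterion, which are the other axioms in the open problem, simple efficient rules exist (Propositions 1 and 2).

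Secondly, we study expected polynomial time for fixed $\epsilon\le1$. Under the randomized Exponential Time Hypothesis (ETH), hardness persists with $ck^3/\epsilon$ voters, for an absolute constant $c>0$ (Theorem 2). It disappears with $600k^3\ln(2em/k)/\epsilon$ voters, provided $k\ge\ln(1/\epsilon)$ (Theorem 3). For $m\le k/c$, these bounds match up to a constant factor. Table 1 summarizes the results.

| Running time | Instances | Level of PJR or EJR | Assumption |
|---|---|---|---|
| Exponential [Li et al. 2024] | all | $e^{\epsilon/2}$ achievable | none |
| Worst-case polynomial | $n\ge m^d$, any fixed $d$ | $1+1/\mathrm{poly}$ impossible | $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ |
| Expected polynomial | $m\le k/c$, $\ ck^3\le\epsilon n\le2ck^3$ | optimum is $1+e^{-\Theta(k)}$ | randomized ETH |
| Expected polynomial | $\epsilon n\ge600k^3\ln(2em/k)$ | $e^{\epsilon/2}$ achievable | none |

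*Table 1: Levels under $\epsilon$-DP, for fixed rational $\epsilon\le1$ and large $k$.*

Sections 3 and 4 contain the constructions and proof sketches. Complete proofs are in the Appendix.

### 1.2 Related work and discussions

After Li et al. [2024], the closest work is that of Kehne et al. [2025]. They randomize the greedy justified candidate rule of Brill and Peters [2023], using the slack between the quotas $n/k$ and $n/(k+1)$; see also Casey and Elkind [2025]. Their polynomial-time rule always satisfies EJR, and one ballot changes its distribution by $\tilde O(k^3/n)$ in total variation. They obtain approximate DP guarantees, and also discuss pure DP when proportionality is required only with high probability. Our Mechanism 2 uses the same greedy rule and the same slack. We know of no earlier computational impossibility result for the levels of Li et al.

Our hard instances pad a graph with a large block of voters, as do the coNP-hardness proofs of Aziz et al. [2017, 2018]. We add switches, which let the committee describe the input of the hard problem. We also add parties just below the quota, which force a private rule to output hard committees often. Fixing one instance per input length is an idea from hardness with preprocessing [Bruck and Naor 1990]. Solving an NP-complete problem by comparisons and self-reduction goes back to Selman [1979].

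Beyond social choice, Dwork et al. [2009] proved hardness results for private data release under cryptographic assumptions. They also introduced the sparse vector technique, of which Mechanism 2 is a variant. Its shared noise radius is inspired by the $\ell_\infty$ mechanism of Steinke and Ullman [2016]. Cohen et al. [2022] give another high-confidence version of the technique.

## 2 Preliminaries

Let $A$ be a set of $m$ alternatives. A profile $P=(P_1,\dots,P_n)$ lists non-empty ballots $P_i\subseteq A$. A committee is a $k$-element subset of $A$, and there are $M=\binom mk$ committees. For a randomized rule, $p_P(W)$ denotes the probability that $W$ wins on $P$. For a family $Q$ of committees, $p_P(Q)=\sum_{W\in Q}p_P(W)$. We write
$$\Lambda=k\ln(2em/k).$$

**Differential privacy.** A rule satisfies $\epsilon$-DP if $p_P(W)\le e^\epsilon p_{P'}(W)$ for every $W$ whenever $P$ and $P'$ differ in one ballot. If they differ in $j$ ballots, it follows that $p_P(W)\le e^{j\epsilon}p_{P'}(W)$.

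**Axioms.** A group of voters is *$j$-cohesive* if it has at least $jn/k$ members and they approve at least $j$ alternatives in common. A committee $W$ satisfies:

- **EJR** if, for every $j\ge1$, each $j$-cohesive group has a member who approves at least $j$ members of $W$;
- **PJR** if, for every $j\ge1$, the union of the ballots of each $j$-cohesive group contains at least $j$ members of $W$;
- **justified representation (JR)** if these conditions hold for $j=1$.

EJR implies PJR, which implies JR. We call $W$ a *Condorcet committee* if, for every other committee $W'$, more than $n/2$ voters have $|P_i\cap W|>|P_i\cap W'|$.

**Definition 1 (Levels [Li et al. 2024]).** Let $\mathcal A\in\{\mathrm{JR},\mathrm{PJR},\mathrm{EJR}\}$. A rule satisfies *$\kappa$-$\mathcal A$* if $p_P(W)\ge\kappa\,p_P(W')$ whenever $W$ satisfies $\mathcal A$ for $P$ and $W'$ does not. It satisfies *$\kappa$-CC* if this inequality holds whenever $W$ is a Condorcet committee and $W'\ne W$.

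We allow $\kappa$ to depend on $(n,m,k)$. When we restrict a rule to a class of instances, we restrict only $(n,m,k)$, and the rule must handle all profiles of those sizes.

**Certificates.** A *certificate* for $W$ is a pair $(T,S)$ with $T\subseteq A$, $1\le|T|\le k$ and $S\subseteq W$.

- It *refutes EJR* if at least $|T|n/k$ voters approve all of $T$ and fewer than $|T|$ members of $W$.
- It *refutes PJR* if $|S|<|T|$ and at least $|T|n/k$ voters approve all of $T$ and no member of $W\setminus S$.

A committee violates the axiom exactly when some certificate refutes it, and each certificate can be checked in polynomial time. The number of certificates is $H=2^k\sum_{j=1}^k\binom mj$, and $M\le H\le e^\Lambda$.

**Computation.** The budget $\epsilon$ is a fixed constant, and ballots are listed explicitly. An algorithm may draw a uniform element of $\{1,\dots,D\}$ at cost $\lceil\log_2D\rceil$. The running time of a rule is the time taken to sample its winner.

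The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy [Yap 1983]. The randomized ETH states that, for some $\alpha_0>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{\alpha_0\nu})$. We use two known results.

**Fact 1 [Goldwasser and Sipser 1986].** Given a Boolean circuit, an integer $\tau\ge1$ in binary and an integer $u\ge1$ in unary, consider the following promise problem: accept if the circuit has at least $(1+1/u)\tau$ satisfying inputs, and reject if it has at most $\tau$. This problem has an Arthur–Merlin protocol, and hence nondeterministic circuits of polynomial size.

**Fact 2 [Impagliazzo et al. 2001].** Under the randomized ETH, there is $\alpha>0$ such that no bounded-error algorithm solves Clique on $s$-vertex graphs in time $O(e^{\alpha s})$.

## 3 Tradeoffs in Worst-Case Polynomial Time

This section introduces the instances behind both impossibility results and then treats worst-case running time. Its proofs are in Appendix A. The first impossibility result uses privacy only through the following lemma.

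**Lemma 1.** *If a rule satisfies $\epsilon$-DP and either $1$-PJR or $1$-EJR, then $p_P(W)>0$ for all $P$ and $W$.*

### 3.1 The hard instances

Let $\Gamma=(V,E)$ be a graph with $s$ vertices and $g$ edges, and let $2\le r\le s-2$. Put $\ell=s-r$ and $t=\binom r2$, and assume $g\ge t$. Choose integers
$$k\ge2s,\qquad q\ge\max\{k,s^2\},\qquad L\ge2,$$
and put $h=k-\ell+1$. The alternatives form four disjoint sets:

- a set $Z$ of size $L(\ell-1)$;
- a set $O$ of size $L(k-\ell)$, with $h$ distinguished members $o_1,\dots,o_h$;
- the set $Y=\{y_v:v\in V\}$;
- the *switches* $x_v$, for $v\in V$.

The profile $P(\Gamma)$ consists of the following voters.

| Group | Number of voters | Ballot |
|---|---|---|
| $B$ | $\ell q-g-t$ | $Z\cup Y$ |
| $C$ | $g$ | $Y$ |
| $U$ | one for each edge $uv$ | $Z\cup(Y\setminus\{y_u,y_v\})\cup\{x_u,x_v\}$ |
| Parties $1,\dots,h$ | $(k-\ell)q-(g-t)$ in total, split as evenly as possible | $\{o_i\}$ for party $i$ |

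These numbers are positive because $\ell\ge2$, $k-\ell\ge2$ and $1\le t\le g\le q/2$. We have
$$n=kq,\qquad m=L(k-1)+2s,$$
so the quota $n/k$ equals $q$.

Call a committee $W$ *regular* if $|W\cap Z|=\ell-1$ and $W\cap Y=\varnothing$. Let $D(W)=\{v:x_v\in W\}$. For a regular committee, electing $x_v$ acts like deleting $v$ from the graph.

**Lemma 2.** *The profile $P(\Gamma)$ has the following properties.*

1. *Every party has between $q-4q/k$ and $q-1$ voters.*
2. *Let $W$ be regular. If $\Gamma-D(W)$ has an $r$-clique, then $W$ violates PJR. Otherwise $W$ satisfies EJR.*
3. *If $\Gamma$ has an $r$-clique, then every committee containing all of $o_1,\dots,o_h$ violates PJR.*

### 3.2 DP-Proportionality tradeoff

**The upper bound.** By Lemma 2, the committees of a single profile can encode all formulas of a given size. This yields our first theorem.

**Theorem 1 (Worst-case time, upper bound).** *Fix $\epsilon>0$, an integer $d\ge2$, and $\mathcal A\in\{\mathrm{PJR},\mathrm{EJR}\}$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no rule with worst-case polynomial running time satisfies $\epsilon$-DP and $(1+(nm)^{-d})$-$\mathcal A$. This holds even on instances with $k\ge d$ and $n\ge m^d$.*

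*Proof sketch.* We fix one profile for each formula size. Each formula $\varphi$ has a committee $W_\varphi$ that satisfies $\mathcal A$ exactly when $\varphi$ is unsatisfiable. The largest winning probability of a violating committee is positive and does not depend on $\varphi$, so it can be given as advice. Unsatisfiability then becomes a lower bound on the number of random strings that elect $W_\varphi$, which Fact 1 can certify. ∎

**The lower bounds.** Testing one random certificate retains an exponentially small advantage.

> **Mechanism 1: Test and redraw**
> 1. Draw a uniform committee $W$.
> 2. For PJR or EJR, flag $W$ if a uniformly drawn certificate refutes the axiom. For JR, flag $W$ if it violates JR.
> 3. If $W$ is flagged, then with probability $\epsilon/(2+\epsilon)$ replace it by a fresh uniform committee.
> 4. Return $W$.

**Proposition 1 (Worst-case time, lower bound).** *For rational $\epsilon\in(0,1]$, Mechanism 1 runs in worst-case polynomial time and satisfies $\epsilon$-DP. Its level is at least $1+\epsilon e^{-\Lambda}/4$ for PJR or EJR, and at least $1+\epsilon/(2+\epsilon)$ for JR.*

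For JR, this level agrees with $e^{\epsilon/2}$ to first order in $\epsilon$.

### 3.3 DP-Condorcet tradeoff

Darmann [2013] proves hardness results for recognizing Condorcet committees. A private rule can avoid that task, because only one committee can qualify and it is easy to find.

**Proposition 2 (CC, lower bound).** *For every $\epsilon>0$ and rational $\kappa\in[1,e^\epsilon]$, some rule with worst-case polynomial running time satisfies $\epsilon$-DP and $\kappa$-CC.*

This matches the upper bound $e^\epsilon$ of Li et al. [2024, Theorem 5].

## 4 Tradeoffs in Expected Polynomial Time

A rule with expected polynomial running time may occasionally perform an exhaustive search. It can escape Theorem 1 if it makes the hard committees sufficiently unlikely. This section shows how many voters that takes. Its proofs are in Appendix B.

**The upper bound.** In $P(\Gamma)$, let $Q_v$ be the family of regular committees with $D(W)=\{v\}$. These families are disjoint and have equal size. Call $v$ *essential* if $\Gamma$ has an $r$-clique and every $r$-clique contains $v$. The next lemma holds regardless of running time.

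**Lemma 3.** *Suppose a rule satisfies $\epsilon$-DP and either $1$-PJR or $1$-EJR. If $v$ is essential, then*
$$p_{P(\Gamma)}(Q_v)\ \ge\ \mu:=\frac{\exp(-8\epsilon q/k-4s/L)}{L^2(m+1)^2}.$$

The term $\epsilon q/k=\epsilon n/k^2$ is the privacy cost of lifting one party to the quota. Under ETH, the cost of finding a clique can be exponential in $k$. The two exponents balance when $n$ has order $k^3/\epsilon$.

**Theorem 2 (Expected time, upper bound).** *Assume the randomized ETH. There is $c>0$ such that the following holds for every rational $\epsilon\in(0,1]$ and $\mathcal A\in\{\mathrm{PJR},\mathrm{EJR}\}$. No rule with expected running time at most $e^{ck}\,\mathrm{poly}(n,m)$ satisfies $\epsilon$-DP and $(1+e^{-ck})$-$\mathcal A$ on all instances with sufficiently large $k$ and*
$$m\le k/c,\qquad ck^3/\epsilon\le n\le2ck^3/\epsilon.$$

*Proof sketch.* Suppose $\Gamma$ has an $r$-clique. The committees in $Q_v$ satisfy $\mathcal A$ if $v$ is essential and violate it otherwise. Thus the least likely family belongs to a vertex that can safely be deleted. Lemma 3 bounds the number of samples needed to find such a vertex. Repeating the deletion finds a clique faster than Fact 2 permits. ∎

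Together with Proposition 1, this shows that, under the randomized ETH, the best level on these instances is $1+e^{-\Theta(k)}$ for both notions of polynomial time.

**The lower bound.** We first give a private greedy rule with a very small probability of violating EJR. Put
$$\Delta=\frac nk-\frac n{k+1},\qquad b=\lceil8k/\epsilon\rceil+1,\qquad a=1-\frac1b,$$
and let $R_0$ be the least integer with $a^{R_0}\le k/(5m)$. Fix an order of the alternatives.

> **Mechanism 2: Greedy selection with a shared noise radius**
> 1. Draw an integer $G\ge0$ with $\Pr[G=z]=(1-a^k)a^{kz}$. Set $R=R_0+2G$.
> 2. For each $j\in\{1,\dots,k\}$ and $w\in A$, independently draw $\xi_{j,w}\in\{0,\dots,jR-1\}$, giving the value $z$ probability proportional to $a^z$.
> 3. Start with $W=\varnothing$. For $j=k,\dots,1$, scan the alternatives $w$ in order. If $w\notin W$ and $|W|<k$, let $\sigma$ count the voters who approve $w$ and fewer than $j$ members of $W$. Add $w$ to $W$ if
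> $$\sigma+\xi_{j,w}-G\ \ge\ j\,(n/k-\Delta/4).$$
> 4. Fill any remaining seats in the fixed order, and return $W$.

**Lemma 4.** *For rational $\epsilon\in(0,1]$, Mechanism 2 runs in expected polynomial time and satisfies $(\epsilon/2)$-DP. If $\Delta\ge44\Lambda/\epsilon$, its output violates EJR with probability at most $e^{-\epsilon\Delta/40}$.*

Definition 1 also constrains the proportional committees that the greedy rule almost never elects. A rarely executed exhaustive test gives them enough probability.

> **Mechanism 3: Greedy selection with a rare exact test**
> 1. With probability $\delta=\epsilon/(4H)$, do the following. Draw a uniform committee $W$ and check all its certificates. Return $W$ with probability $1$ if it satisfies $\mathcal A$, and with probability $1/(1+\epsilon)$ otherwise.
> 2. If nothing was returned, return the output of Mechanism 2.

**Theorem 3 (Expected time, lower bound).** *Let $\epsilon\in(0,1]$ be rational and $\mathcal A\in\{\mathrm{PJR},\mathrm{EJR}\}$. Mechanism 3 runs in expected polynomial time and satisfies $\epsilon$-DP. It satisfies $e^{\epsilon/2}$-$\mathcal A$ on all instances with*
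$$k\ge\ln(1/\epsilon),\qquad n\ge600\,k^3\ln(2em/k)/\epsilon.$$

Since $k^3\ln(2em/k)\le2m^3$, these instances include all those with $k\ge d$ and $n\ge m^d$, once $d\ge1200/\epsilon$. By Theorem 1, expected time therefore cannot be replaced by worst-case time in Theorem 3, unless the polynomial hierarchy collapses.

## 5 Conclusion and Future Work

Under standard complexity assumptions, the PJR and EJR guarantees of Li et al. [2024] cannot be achieved efficiently in general, although both axioms are easy to satisfy without privacy. Expected polynomial time recovers these guarantees in large electorates. For $m\le k/c$, the required number of voters has order $k^3/\epsilon$.

Our hard instances have $m=O(k)$, so we have not shown that the factor $\ln(2em/k)$ in Theorem 3 is needed when $m/k$ grows. It would also be interesting to prove Theorem 1 from the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

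## A Missing Proofs in Section 3

**Proof of Lemma 1.** Consider the profile in which every ballot equals $W$. The whole electorate is $k$-cohesive, so $W$ is the only committee satisfying PJR, and the only one satisfying EJR. It is therefore a most likely committee and has probability at least $1/M$. Any profile $P$ differs from this one in at most $n$ ballots, so $p_P(W)\ge e^{-n\epsilon}/M$. ∎

**Proof of Lemma 2.** (1) The average party size is $q-(q+g-t)/h$. Since $0\le g-t\le q/2$ and $k/2<h\le k\le q$, we have
$$1\le(q+g-t)/h\le3q/k.$$
Each party size is the floor or the ceiling of the average. It is thus at most $q-1$ and at least $q-3q/k-1\ge q-4q/k$.

(2) For an $r$-clique $K$ of $\Gamma$, let $S_K$ consist of $B$, $C$ and the $t$ voters of the edges inside $K$. This group has $\ell q$ members, all of whom approve the $\ell$ alternatives $y_v$ with $v\notin K$. Hence it is $\ell$-cohesive. If $K$ avoids $D(W)$, the only members of $W$ approved within $S_K$ are the $\ell-1$ members of $W\cap Z$. So $W$ violates PJR.

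Conversely, suppose $W$ violates EJR. Let $S$ be a $j$-cohesive group whose members each approve fewer than $j$ members of $W$. By (1), $S$ contains no party voter, so
$$jq\le|S|\le|B\cup C\cup U|=\ell q+g-t<(\ell+1)q.$$
Thus $j\le\ell$. Since $|C|<q$, the group contains a voter of $B\cup U$, who approves at least $\ell-1$ members of $W$. Thus $j=\ell$.

Now $|B\cup U|=|B\cup C|=\ell q-t$. Consequently $S$ contains a voter of $C$ and at least $t$ edge voters. The voter of $C$ forces all commonly approved alternatives to lie in $Y$. At least $\ell$ such alternatives exist, so the edges represented in $S$ have at most $s-\ell=r$ endpoints in total. As there are at least $\binom r2$ of these edges, they form an $r$-clique. No endpoint lies in $D(W)$, since otherwise the corresponding edge voter would approve at least $\ell$ members of $W$. Hence $\Gamma-D(W)$ has an $r$-clique.

(3) Such a committee has at most $k-h=\ell-1$ members outside $O$. The $\ell$-cohesive group $S_K$ approves nothing in $O$, so PJR fails. ∎

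**Proof of Theorem 1.** Suppose such a rule exists. Unsatisfiability remains coNP-complete for CNF formulas with $\nu$ variables and $\nu$ clauses, where $\nu\ge d$, because we may add unused variables and repeat clauses.

*The profile.* Let $\Gamma_\nu$ have a vertex $(i,\lambda)$ for each $i\in\{1,\dots,\nu\}$ and each of the $2\nu$ literals $\lambda$. Join $(i,\lambda)$ and $(i',\lambda')$ when $i\ne i'$ and $\lambda'\ne\neg\lambda$. Set
$$s=2\nu^2,\quad r=\nu,\quad k=2s,\quad L=2,\quad q=m^d,$$
where $m=3k-2$. The graph has an $r$-clique, so $g\ge t$, and the other conditions of Section 3.1 hold as well. The profile $P=P(\Gamma_\nu)$ has size polynomial in $\nu$, with $k\ge d$ and $n\ge m^d$.

*The committees.* For a formula $\varphi$, let $D_\varphi$ contain the vertices $(i,\lambda)$ such that $\lambda$ does not occur in clause $i$. An $r$-clique of $\Gamma_\nu-D_\varphi$ is a consistent choice of one literal from each clause. It exists exactly when $\varphi$ is satisfiable.

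Form $W_\varphi$ from the first $\ell-1$ members of $Z$, the switches of $D_\varphi$, and the first $h-|D_\varphi|$ members of $O$. This is possible because $|D_\varphi|\le s<h\le|O|$. By Lemma 2, $W_\varphi$ satisfies $\mathcal A$ exactly when $\varphi$ is unsatisfiable.

*Passing to random bits.* Put $u=(nm)^d$. Let $T$ be a polynomial bound on the running time with $2^{-T}\le1/(8u)$. A run makes at most $T$ draws, each from a range of size at most $2^T$. Replace each draw by a uniform $3T$-bit integer, reduced modulo the size of the range.

This multiplies the probability of each outcome of a draw by a factor in $[1-2^{-2T},1+2^{-2T}]$. The probability of each run, and hence of each output, is multiplied by a factor in $[1-2^{-T},1+2^{-T}]$.

Let $\#(W)$ count the strings in $\{0,1\}^{3T^2}$ on which the modified algorithm elects $W$ on $P$. By Lemma 1, every count is positive. If $W$ satisfies $\mathcal A$ and $W'$ violates it, then
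$$\frac{\#(W)}{\#(W')}\ge\Bigl(1+\frac1u\Bigr)\frac{1-1/(8u)}{1+1/(8u)}\ge1+\frac1{2u}.$$

*The advice.* Let $\tau\ge1$ be the largest count of a violating committee. Such committees exist because some formulas are satisfiable. The number $\tau$ has polynomially many bits and depends only on $\nu$.

If $\varphi$ is satisfiable, then $\#(W_\varphi)\le\tau$. Otherwise $\#(W_\varphi)\ge(1+1/(2u))\tau$. From $\varphi$ we can construct, in polynomial time, a circuit that accepts exactly the strings electing $W_\varphi$. Fact 1 now places unsatisfiability in NP/poly. ∎

**Proof of Proposition 1.** Uniform committees and certificates can be drawn in polynomial time by choosing a uniform index and decoding it. JR can be tested by counting, for each alternative, its supporters who approve no member of $W$.

Let $\gamma=\epsilon/(2+\epsilon)$. Let $\pi(W)$ be the probability that $W$ is flagged once drawn, and let $\bar\pi$ be its average over all committees. Then
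$$p_P(W)=\frac{1-\gamma\pi(W)+\gamma\bar\pi}{M}\in\Bigl[\frac{1-\gamma}M,\frac{1+\gamma}M\Bigr].$$
Privacy follows from $(1+\gamma)/(1-\gamma)=1+\epsilon\le e^\epsilon$. If $W$ satisfies the axiom and $W'$ violates it, then $\pi(W)=0$ and
$$\frac{p_P(W)}{p_P(W')}=1+\frac{\gamma\pi(W')}{1-\gamma\pi(W')+\gamma\bar\pi}.$$
For JR we have $\pi(W')=1$, so the ratio is at least $1+\gamma$. For PJR and EJR we have $\pi(W')\ge e^{-\Lambda}$, and the claim follows from $\gamma/(1+\gamma)\ge\epsilon/4$. ∎

**Proof of Proposition 2.** Let $W$ be a Condorcet committee, and take $w\in W$ and $w'\notin W$. Comparing $W$ with $(W\setminus\{w\})\cup\{w'\}$ shows that more than $n/2$ voters approve $w$ but not $w'$. So $w$ has strictly more approvals than $w'$. Hence a Condorcet committee, if there is one, consists of the $k$ most approved alternatives.

Compute the $k$ most approved alternatives, breaking ties in a fixed order. Elect this committee with probability $\kappa/(\kappa+M-1)$, and each other committee with probability $1/(\kappa+M-1)$. This takes polynomial time and satisfies $\kappa$-CC. Probabilities under any two profiles differ by a factor of at most $\kappa\le e^\epsilon$. ∎

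## B Missing Proofs in Section 4

### B.1 The upper bound

**Proof of Lemma 3.** Write $P=P(\Gamma)$. By Lemma 2(2), every committee in $Q_v$ satisfies EJR for $P$. Choose $W^*$ with $p_P(W^*)\ge1/M$. We first show that
$$p_P(Q_v)\ge e^{-8\epsilon q/k}\,\frac{|Q_v|}{LM}.\tag{1}$$

Suppose $W^*$ contains all of $o_1,\dots,o_h$. It then violates PJR by Lemma 2(3). So every member of $Q_v$ has probability at least $1/M$, and (1) follows.

Otherwise, choose $o_i\notin W^*$. Form $P'$ by moving voters from other parties to party $i$ until it has exactly $q$ voters. The parties contain at least $q$ voters in total, and by Lemma 2(1) at most $4q/k$ ballots change. The committee $W^*$ violates JR for $P'$.

Every cohesive group of $P'$ either equals party $i$, which is only $1$-cohesive, or lies in $B\cup C\cup U$, where no ballot changed. Therefore every $W\in Q_v$ containing $o_i$ satisfies EJR for $P'$. For such a committee,
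$$p_P(W)\ge e^{-4\epsilon q/k}p_{P'}(W)\ge e^{-4\epsilon q/k}p_{P'}(W^*)\ge e^{-8\epsilon q/k}/M.$$
A member of $Q_v$ consists of $x_v$, any $\ell-1$ members of $Z$, and any $k-\ell$ members of $O$. Exactly a $1/L$ fraction of $Q_v$ thus contains $o_i$, which proves (1).

It remains to estimate $|Q_v|/M$. Put $z=1/L$. For each integer $j\ge1$, the binomial distribution with parameters $Lj$ and $z$ has mode $j$, so
$$\binom{Lj}{j}z^j(1-z)^{(L-1)j}\ge\frac1{Lj+1}.$$
Applying this with $j=\ell-1$ and with $j=k-\ell$ gives
$$|Q_v|\ge\frac{z^{-(k-1)}(1-z)^{-(L-1)(k-1)}}{(m+1)^2}.$$
We also have $Mz^k(1-z)^{m-k}\le1$ and $m-k-(L-1)(k-1)=2s-1$. Since $1-z\ge e^{-2z}$ for $z\le1/2$,
$$\frac{|Q_v|}M\ge\frac{z(1-z)^{2s-1}}{(m+1)^2}\ge\frac{e^{-4s/L}}{L(m+1)^2}.$$
Combining this with (1) proves the lemma. ∎

**Proof of Theorem 2.** Take $\alpha$ from Fact 2. Fix an integer $L\ge\max\{2,24/\alpha\}$ and put $c=L^{-2}$. Suppose a rule as in the theorem exists. We use it to solve Clique.

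*Parameters.* Let $(\Gamma,r)$ be an instance with $s$ vertices. We may assume that $s\ge L$ is sufficiently large and that $2\le r\le s-2$, since the other cases take polynomial time. Set
$$k=Ls,\qquad q=\lceil s^2/\epsilon\rceil.$$
Then $k\ge2s$ and $q\ge s^2\ge k$. Moreover, $m\le(L+1)k\le k/c$. The bounds $s^2/\epsilon\le q\le2s^2/\epsilon$ give $ck^3/\epsilon\le n\le2ck^3/\epsilon$.

The rule therefore applies, with level $\kappa=1+e^{-s/L}$ and expected time at most $e^{s/L}\mathrm{poly}(s)$. Since $\epsilon q/k\le2s/L$, the bound of Lemma 3 satisfies $\mu\ge e^{-20s/L}/\mathrm{poly}(s)$. Choose an integer $J$ with
$$\frac{80s^2}{\mu(\kappa-1)^2}\le J\le e^{22s/L}\,\mathrm{poly}(s).$$

*The algorithm.* Start with $V'=V$. While $|V'|>r$, perform the following round.

1. Let $\Gamma'$ have vertex set $V$ and those edges of $\Gamma$ that lie inside $V'$. Reject if it has fewer than $\binom r2$ edges.
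2. Run the rule $J$ times independently on $P(\Gamma')$. The values of $n,m,k$ are the same in every round.
3. Delete from $V'$ a vertex $v\in V'$ whose family $Q_v$ received the fewest samples.

At the end, accept exactly when $V'$ is a clique. The algorithm never accepts a negative instance.

*Success probability.* Suppose $V'$ contains an $r$-clique at the start of a round. Fix $u\in V'$ outside this clique, and let $v$ be any essential vertex of $\Gamma'$. Write $p_u$ and $p_v$ for the probabilities of $Q_u$ and $Q_v$.

By Lemma 2, all members of $Q_u$ violate $\mathcal A$ and all members of $Q_v$ satisfy it. The families have equal size, so $p_v\ge\kappa p_u$. Lemma 3 gives $p_v\ge\mu$.

For one sample $W$, the variable $\mathbf 1[W\in Q_v]-\mathbf 1[W\in Q_u]$ has mean at least $(1-1/\kappa)p_v\ge(\kappa-1)p_v/2$. Its second moment is at most $2p_v$. By Chebyshev's inequality, $Q_v$ receives no more samples than $Q_u$ with probability at most
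$$\frac{8}{J(\kappa-1)^2p_v}\le\frac1{10s^2}.$$
Deleting a non-essential vertex leaves an $r$-clique inside $V'$, because vertices outside $V'$ are isolated in $\Gamma'$. A union bound over at most $s$ vertices and $s$ rounds shows that a positive instance is accepted with probability at least $9/10$.

*Running time.* The expected time is at most $e^{23s/L}\mathrm{poly}(s)=O(e^{\alpha s})$. Stop and reject after ten times this bound. By Markov's inequality, the total error probability is at most $1/5$. This contradicts Fact 2. ∎

### B.2 The lower bound

**Proof of Lemma 4.** *Running time.* Draw from $\{1,\dots,b\}$ until the value $1$ appears, and let $X$ count the earlier draws. Then $\Pr[X=z]=(1-a)a^z$, and the expected number of draws is $b$. The variable $\lfloor X/k\rfloor$ has the distribution of $G$. Independent copies of $X$, reduced modulo $jR$, give the variables $\xi_{j,w}$. The remaining steps make at most $km$ tests.

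*Privacy.* Let $P,P'$ differ in one ballot. The output is determined by the set $F$ of pairs $(j,w)$ at which Step 3 adds an alternative, and $|F|\le k$. Fix $F$. Define an injective map on noise vectors by increasing $G$ by $1$ and increasing $\xi_{j,w}$ by $2$ for each $(j,w)\in F$. The new vector is in the allowed range because $R$ increases by $2$.

Suppose the old vector produces $F$ on $P$. Given the same earlier decisions, each count $\sigma$ differs by at most $1$ between $P$ and $P'$. The map raises $\xi_{j,w}-G$ by $1$ on $F$ and lowers it by $1$ elsewhere. By induction over the tests, the new vector produces $F$ on $P'$.

The probability of a noise vector is
$$(1-a^k)a^{kG}\prod_{j,w}\frac{(1-a)a^{\xi_{j,w}}}{1-a^{jR}}.$$
The ratio of the old probability to the new one is therefore
$$a^{-k-2|F|}\prod_{j=1}^k\left(\frac{1-a^{j(R+2)}}{1-a^{jR}}\right)^m.\tag{2}$$
Put $y=a^R\le k/(5m)\le1/5$. Since $1-a^{2j}\le2j/b$,
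$$\frac{1-a^{j(R+2)}}{1-a^{jR}}=1+\frac{y^j(1-a^{2j})}{1-y^j}\le1+\frac{2j\,y^j}{b(1-y)}.$$
The logarithm of the product in (2) is thus at most
$$\frac{2m}{b}\cdot\frac{y}{(1-y)^3}\le\frac{4my}b\le\frac kb.$$
As $\ln(1/a)\le1/(b-1)$, the logarithm of (2) is at most $4k/(b-1)\le\epsilon/2$. Summing over noise vectors, and then over the sets $F$ that give a particular output, proves $(\epsilon/2)$-DP.

*Proportionality.* We have $b\le10k/\epsilon$ and $a\le e^{-1/b}$. Hence
$$R_0\le b\ln(5m/k)+1\le11\Lambda/\epsilon\le\Delta/4,\qquad\Pr[G>\Delta/4]\le a^{k\Delta/4}\le e^{-\epsilon\Delta/40}.$$
Assume $G\le\Delta/4$, so that $R\le3\Delta/4$. In pass $j$, an accepted alternative has
$$\sigma>j(n/k-\Delta/4-R)\ge jn/(k+1),$$
and a rejected alternative has
$$\sigma<j(n/k-\Delta/4)+G\le jn/k.$$

We now use the payment argument of Brill and Peters [2023] with the smaller quota. Run Step 3 without the condition $|W|<k$. Each addition costs $1$, shared equally among the $\sigma$ voters counted, so a payment in pass $j$ is less than $(k+1)/(jn)$.

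Voters pay only for alternatives they approve. A voter whose last payment occurs in pass $j$ has therefore paid at most $j$ times, always in passes with index at least $j$. Her total is less than $(k+1)/n$. So fewer than $k+1$ alternatives are added, and dropping the condition has not changed the result.

Suppose some $j$-cohesive group has no member who approves $j$ members of the output. One of its commonly approved alternatives $w$ lies outside the output. When $w$ was tested in pass $j$ of the unrestricted run, the entire group was counted, so $\sigma\ge jn/k$. This contradicts the rejection of $w$. Hence the output satisfies EJR. ∎

**Proof of Theorem 3.** The exhaustive test takes time $H\cdot\mathrm{poly}(n,m)$ and is run with probability $\delta\le1/H$. With Lemma 4, the expected running time is polynomial.

Let $p^\circ_P$ be the distribution of Mechanism 2. Put $\omega_P(W)=1$ if $W$ satisfies $\mathcal A$ for $P$, and $\omega_P(W)=1/(1+\epsilon)$ otherwise. Let $\bar\omega_P$ be the average of $\omega_P$ over all committees. Then
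$$p_P(W)=\frac{\delta\,\omega_P(W)}M+(1-\delta\bar\omega_P)\,p^\circ_P(W).\tag{3}$$
When one ballot changes, the first term changes by a factor of at most $1+\epsilon\le e^\epsilon$. The second changes by a factor of at most $e^{\epsilon/2}/(1-\delta)\le e^{\epsilon/2+2\delta}\le e^\epsilon$. This proves $\epsilon$-DP.

Now assume the stated bounds on $k$ and $n$. Then $\Delta\ge n/(2k^2)\ge300\Lambda/\epsilon$. Suppose $W$ satisfies $\mathcal A$ and $W'$ violates it. Since $W'$ violates EJR, Lemma 4 gives $p^\circ_P(W')\le e^{-7\Lambda}$. By (3),
$$\frac{p_P(W)}{p_P(W')}\ge\frac{1+\epsilon}{1+\zeta},\qquad\text{where }\ \zeta=\frac{(1+\epsilon)Me^{-7\Lambda}}\delta\le\frac{8e^{-5\Lambda}}\epsilon.$$
We have $e^{-\Lambda}\le e^{-k}\le\epsilon$ and $e^\Lambda\ge2e$, so $\zeta\le8\epsilon e^{-3\Lambda}\le\epsilon/6$. Finally, $\ln(1+\epsilon)\ge\epsilon\ln2$ for $\epsilon\le1$. The ratio is therefore at least $\exp(\epsilon\ln2-\epsilon/6)\ge e^{\epsilon/2}$. ∎
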